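# Sharp mixing rates for biased data, with an application to wavelet regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Biased data arise when each term $Z_t$ of a stationary sequence is recorded with a probability $\omega(Z_t)$ depending on its value. We determine how fast the recorded sequence mixes, assuming only that the selection is not deterministic. A strong mixing rate $\exp(-ck^b)$ of the unobserved sequence becomes $\exp(-c'k^{b/(1+b)})$. A polynomial exponent $\theta$ is preserved for $\theta\ge1$ and drops to $\theta(1+\theta)/2$ for $\theta<1$. All these exponents are best possible, and the same results hold for absolute regularity. In particular, biased sampling can destroy geometric mixing, even when the weight takes only the values $1/4$ and $3/4$. As an application, wavelet regression estimators attain the $L^p$ rates of independent data for all $1\le p<\infty$, under dependence assumptions on the unobserved sequence alone.

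**Keywords** Biased data · Strong mixing · Absolute regularity · Random thinning · Wavelet regression

**Mathematics Subject Classification** 60G10 · 62G08 · 37A25

## 1 Introduction and preliminary

In regression with biased data, the target is $r(x)=E(\rho(V)\mid U=x)$, but samples from the density $g$ of $(U,V)$ are unavailable. The observations $(X_i,Y_i)$ have the density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad \mu=E\omega(U,V),\tag{1}$$

where $\omega$ is a known weight. For independent observations, see Ahmad (1995), Chesneau and Shirazi (2014) and Kou and Liu (2017). For time series, Chaubey et al. (2013), Chaubey and Shirazi (2015) and Kou and Liu (2018) assume that the *biased* sequence is strongly mixing. The last paper requires a geometric rate.

The standard mechanism behind (1) is selection: a population evolves in time, and each of its terms is recorded with probability proportional to $\omega$. Models with known mixing rates describe this population rather than the record. To use the existing theory, we therefore need to know what selection does to a mixing rate. The usual stability of mixing under measurable maps does not help. The $k$-th record is located by counting all earlier records, so it depends on the whole intervening path of the population.

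The closest results known to us concern other mechanisms. Brandes et al. (2023) prove that mixing is inherited under renewal sampling independent of the process, which produces no bias. Lovas and Truquet (2025) transfer mixing from a random environment to a Markov chain, without a change of time. Berbee (1979) develops renewal and Palm theory for absolutely regular increments, and Heinrich (1992) bounds the mixing coefficients of renewal processes. In ergodic theory, selection by value is called inducing, and it can change mixing properties completely (Friedman and Ornstein 1973).

In this paper we find the exact exponents for random selection by value. No Markov property or other structure of the population is assumed.

### 1.1 Mixing coefficients and induced sequences

For random elements $X,Y$, let $\alpha(X,Y)$ be the supremum of $|P_{(X,Y)}(S)-(P_X\otimes P_Y)(S)|$ over measurable rectangles $S$. Let $\beta(X,Y)$ be the supremum over all measurable sets $S$. Thus $\alpha\le\beta$. Integration over level sets gives the following standard inequalities.

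**Lemma 1.1** *If $f_1$ and $f_2$ take values in intervals of lengths $a_1$ and $a_2$, then*
$$|\operatorname{cov}(f_1(X),f_2(Y))|\le a_1a_2\,\alpha(X,Y).$$
*If $F$ takes values in an interval of length $a$, then replacing $X,Y$ by independent copies changes $EF(X,Y)$ by at most $a\beta(X,Y)$.*

Let $(Z_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in a standard Borel space. We call it the *population*. Write $\alpha(k)$ and $\beta(k)$ for the coefficients between $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$. Throughout, $\alpha(k)\to0$.

Let $\omega$ be a Borel function with values in $[0,1]$, and put $\omega_t=\omega(Z_t)$ and $\mu=E\omega_0>0$. Given the population, let $R_t$ be independent Bernoulli variables with parameters $\omega_t$. The sequence $\xi_t=(Z_t,R_t)$ has the same mixing coefficients as $(Z_t)$ (Bradley 2005, Sect. 5). We work on its canonical space, with shift $T$ and $\mathcal F_a^b=\sigma(\xi_t,\ a\le t\le b)$.

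Put $N_t=R_1+\dots+R_t$ and $P^0=P(\cdot\mid R_0=1)$. By ergodicity, the times at which $R_t=1$ form a two-sided sequence $\dots<\tau_0\le0<\tau_1<\cdots$.

**Lemma 1.2** (Kakutani 1943) *The map $T^{\tau_1}$ is an invertible transformation of $\{R_0=1\}$ preserving $P^0$. Its $k$-th power is $T^{\tau_k}$.*

### 1.2 Problem and main theorem

**Definition 1.1** The *biased sequence* is $W_k=Z_{\tau_k}$, $k\in\mathbb Z$, under $P^0$. Its mixing coefficients are denoted by $\alpha^*(k)$ and $\beta^*(k)$.

By Lemma 1.2, $(W_k)$ is strictly stationary. If $Z_0=(U,V)$ has density $g$, then $W_0$ has density (1). We make one assumption on the weight.

**H0.** The selection is not deterministic: $v:=E[\omega_0(1-\omega_0)]>0$.

**Example 1** If $\omega$ has a positive lower bound, as in Kou and Liu (2018), then H0 holds unless every term is recorded. It also holds for the length bias $\omega(x,y)=y$ when $0<V<1$.

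**Example 2** Let $(\varepsilon_t)$ be independent fair signs, $Z_t=(\varepsilon_{t-1},\varepsilon_t)$ and $\omega_t=I_{\{\varepsilon_{t-1}\ne\varepsilon_t\}}$. Then $\alpha(2)=0$, but the records alternate between $(1,-1)$ and $(-1,1)$. Thus $\alpha^*\equiv1/4$, and H0 cannot be dropped.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\sim B$ if also $B\lesssim A$. The positive constants $c,C$ may change from line to line. For $\theta>0$, define

$$\theta^*=\begin{cases}\theta(1+\theta)/2,&0<\theta<1,\\ \theta,&\theta\ge1.\end{cases}$$

**Main Theorem** *Assume H0.*

(i) *If $\alpha(k)\lesssim\exp(-ck^b)$ with $b,c>0$, then for some $c'>0$,*
$$\alpha^*(k)\lesssim\exp\big(-c'k^{b/(1+b)}\big).\tag{2a}$$

(ii) *If $\alpha(k)\lesssim k^{-\theta}$ with $\theta>0$, then for every $\epsilon>0$,*
$$\alpha^*(k)\lesssim k^{-\theta^*+\epsilon}.\tag{2b}$$

*Both statements also hold with $\beta,\beta^*$ in place of $\alpha,\alpha^*$. The exponents are optimal for both coefficients, already for weights with values in $\{1/4,3/4\}$:*

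(iii) *For each $b>0$, there are a four-state population and such a weight for which*
$$\beta(k)\le\exp(-k^b)\quad\text{and}\quad\alpha^*(k)\ge\exp\big(-Ck^{b/(1+b)}\big)\qquad(k\ge1).\tag{2c}$$

(iv) *For each $\theta>0$, there are a population and such a weight for which*
$$\beta(k)\lesssim k^{-\theta}\quad\text{and}\quad\alpha^*(k)\gtrsim k^{-\theta^*}\qquad(k\ge1).\tag{2d}$$

**Remark 1** For $b=1$, geometric mixing becomes $\exp(-c\sqrt k)$ in the worst case. This happens inside model (1), with a pairwise independent population (Sect. 3.2). Hence the geometric mixing hypothesis of Kou and Liu (2018) does not follow from the same hypothesis on the population. To make two parts of a biased sample independent up to an error $1/n$, a gap of order $(\ln n)^2$ is then sufficient and can be necessary.

**Remark 2** The exponents can be read as follows. Random selection blurs the number of records in a stretch of length $k$ by about $\sqrt k$. The proof uses this blur to remove a window of length $q$ from the stretch. There is room for about $k/q$ attempts, and balancing $\alpha(q)$ with $e^{-k/q}$ gives (2a). For $\theta<1$, the count in a window can fluctuate by $q^{1/(1+\theta)}$. This forces $q\lesssim k^{(1+\theta)/2}$ and gives $\theta^*$. We do not determine the subpolynomial factor between (2b) and (2d).

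**Remark 3** Any theorem for stationary sequences that assumes a polynomial mixing exponent above a threshold $\theta_0\ge1$ now applies to biased data, with the same mixing assumption placed on the population. Section 4 applies (2a) to wavelet regression.

## 2 Three propositions

We prove the upper bounds for larger coefficients. Let $\bar\alpha(k)$ and $\bar\beta(k)$ be the coefficients, under $P^0$, between $\xi^-=(\xi_t)_{t\le0}$ and $(\xi_{\tau_k+t})_{t\ge0}$. They are nonincreasing, and $\alpha^*\le\bar\alpha$, $\beta^*\le\bar\beta$.

Let $\mathcal B$ be the class of $\mathcal F_0^\infty$-measurable functions with values in $[0,1]$. For $B\in\mathcal B$ and $k\ge1$, put

$$B_k=B\circ T^{\tau_k}-E^0B,\qquad D(k)=\sup_{B\in\mathcal B}|EB_k|.$$

The variable $B_k$ is $\mathcal F_1^\infty$-measurable, satisfies $|B_k|\le1$, and takes values in an interval of length one. By Lemma 1.2, $D$ is nonincreasing and $E[R_0B_k]=0$. Hence

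$$\mu EB_k=E[(\mu-R_0)B_k].\tag{3}$$

We begin with a first moment bound of Marcinkiewicz–Zygmund type (compare Rio 2017, Chap. 3). Define

$$\Psi(n)=\min_{a\in\mathbb N,\,a\ge1}\Big\{a+\frac na\Big(1+\sum_{i=1}^a\alpha(i)\Big)\Big\}.$$

Then $\Psi(n)=o(n)$. Moreover, $\Psi(n)\lesssim\sqrt n$ if $\sum\alpha(i)<\infty$, and $\Psi(n)\lesssim n^{1/(1+\theta)}$ if $\alpha(i)\lesssim i^{-\theta}$ with $\theta<1$.

**Lemma 2.1** *Let $F$ take values in $[0,1]$, $x_t=F(\xi_t)-EF(\xi_0)$ and $S_n=x_1+\dots+x_n$. Then $E|S_n|\le4\Psi(n)$.*

*Proof* Let $\phi(x)=x^2/2$ for $|x|\le a$ and $\phi(x)=a|x|-a^2/2$ otherwise. Its derivative is 1-Lipschitz and bounded by $a$. With $S_t=0$ for $t\le0$,

$$\phi'(S_{t-1})=\phi'(S_{t-a})+\sum_{i=1}^{a-1}\big[\phi'(S_{t-i})-\phi'(S_{t-i-1})\big].$$

The $i$-th bracket is $\mathcal F_{-\infty}^{t-i}$-measurable and bounded by one. Lemma 1.1 gives

$$E\phi(S_t)-E\phi(S_{t-1})\le\tfrac12+E[\phi'(S_{t-1})x_t]\le\tfrac12+2a\alpha(a)+2\sum_{i<a}\alpha(i)\le\tfrac12+4\sum_{i\le a}\alpha(i).$$

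Sum over $t$ and use $|x|\le a/2+\phi(x)/a$. □

Fix integers $1\le q\le\ell$, and put $L=3\ell$ and $m=\lfloor\mu q\rfloor$. For a finite set $J\subset\mathbb Z$, let $\Pi_J$ be the conditional law of $\sum_{t\in J}R_t$ given the population. Write $[m]$ for the unit mass at $m$, and $\|\cdot\|$ for the $\ell^1$ norm of a signed measure on $\mathbb Z$.

Let $J_r=((r-1)L,rL]$. Let $H_r$ consist of its first $q$ sites, and let $G_r$ be its middle third. Define

$$\Delta_r=\Pi_{J_r}-[m]*\Pi_{J_r\setminus H_r},\qquad \nu_0=[0],\qquad \nu_r=\Delta_1*\dots*\Delta_r.$$

Thus $\Delta_r$ is the error made when the count in $H_r$ is replaced by the constant $m$. The random measure $\nu_r$ is $\mathcal F_1^{rL}$-measurable and supported on $[0,rL]$. Finally, put

$$w_r=\|(\Pi_{H_r}-[m])*\Pi_{G_r}\|,\qquad \delta=Ew_1.$$

In the rest of this section, $C$ depends only on $\mu$ and $v$.

**Lemma 2.2** *Under H0,*

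$$\delta\le C\Big(\frac{\Psi(q)}{\sqrt\ell}+\frac{\Psi(\ell)}{\ell}\Big),\qquad \|\nu_r\|\le2^r,\qquad E\|\nu_r\|\le\delta^r+r2^r\alpha(q).\tag{4}$$

*Proof* Let $S=\sum_{t\in G_1}\omega_t(1-\omega_t)$. The characteristic function of $\Pi_{G_1}$ has modulus at most $\exp(-S(1-\cos u))$. Fourier inversion gives $\max_n\Pi_{G_1}(n)\le S^{-1/2}$. A sum of independent Bernoulli variables is unimodal, so we obtain the familiar smoothing bound

$$\|([1]-[0])*\Pi_{G_1}\|=2\max_n\Pi_{G_1}(n)\le2S^{-1/2}.$$

Consequently,

$$w_1\le\min\big\{2,\ 2S^{-1/2}E(|N_q-m|\mid Z)\big\}.$$

Lemma 2.1 shows that $E|N_q-m|\le5\Psi(q)$ and $P(S<v\ell/2)\le8\Psi(\ell)/(v\ell)$. This proves the bound for $\delta$.

Next, $\|\Delta_r\|\le w_r\le2$, so $\|\nu_r\|\le w_1\cdots w_r\le 2^r$. The sites determining successive $w_r$ are more than $\ell\ge q$ apart. By Lemma 1.1,

$$E[w_1\cdots w_r]\le\delta E[w_1\cdots w_{r-1}]+2^r\alpha(q).$$

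Induction completes the proof. □

The first proposition expands a correlation into terms that each omit $q$ consecutive sites. The telescoping is related to the method of Tikhomirov (1980) for normal approximation. Here it is applied to the conditional law of the count.

**Proposition 2.1** *Let $M\ge1$, $k>ML$ and $B\in\mathcal B$. If $A$ is $\mathcal F_{-\infty}^0$-measurable and $|A|\le1$, then*

$$\Big|E[AB_k]-\sum_{r=0}^{M-1}E\Big[A\sum_{n=0}^{rL}\nu_r(n)\,B_{k-m-n}\circ T^{rL+q}\Big]\Big|\le E\|\nu_M\|.\tag{5}$$

*This remains true if $B$ depends measurably on $\xi^-$ as a parameter, on which the shifts do not act.*

*Proof* Let $0\le t\le ML$ and $j>ML-t$. If exactly $n$ sites of $(t,ML]$ are recorded, then $B_j\circ T^t=B_{j-n}\circ T^{ML}$. The latter variable is $\mathcal F_{ML+1}^\infty$-measurable. Therefore

$$E\big[B_j\circ T^t\mid Z,\ (R_i)_{i\notin(t,ML]}\big]=\sum_n\Pi_{(t,ML]}(n)\,B_{j-n}\circ T^{ML}.\tag{6}$$

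Apply (6) with $t=0$ and $j=k$, and substitute the telescoping identity

$$\Pi_{(0,ML]}=\sum_{r=0}^{M-1}\nu_r*[m]*\Pi_{(rL+q,ML]}+\nu_M.$$

In the $r$-th term, apply (6) in reverse, with $t=rL+q$ and $j=k-m-n>ML-t$. This gives the sum in (5). The term $\nu_M$ contributes at most $E\|\nu_M\|$. All these conditional expectations keep $\xi^-$ fixed, which proves the last assertion. □

Because of (3), the expansion yields a renewal inequality for $D$.

**Proposition 2.2** *Suppose H0 holds and $\delta\le(\mu/4)^3$. Then for every $M\ge1$,*

$$\bar\alpha(ML+1)\le C\big(\delta^{(M-1)/3}+M2^ML\,\alpha(q)\big),\tag{7a}$$

$$\bar\beta(ML+1)\le C\big(\delta^{(M-1)/3}+M2^M\beta(q)\big).\tag{7b}$$

*Proof* Put $x_j=D(jL+1)\le1$. For $1\le j\le M$, use (5) with $j$ in place of $M$ and with $k=jL+1$.

In the $r$-th term, replace $(\xi_t)_{t\le rL}$ and $(\xi_t)_{t>rL+q}$ by independent copies. By Lemma 1.1, this costs at most $2^{r+1}\beta(q)$. Treating each $n$ separately shows that it also costs at most $(rL+1)2^{r+1}\alpha(q)$.

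Since $k-m-n\ge(j-r-1)L+1$, the resulting expectation has modulus at most $E\|\nu_r\|\,x_{j-r-1}$. For $r=0$, it has modulus at most $|EA|x_{j-1}$. Together with (4), this gives

$$|E[AB_{jL+1}]|\le|EA|x_{j-1}+\sum_{r=1}^{j-1}\delta^rx_{j-r-1}+\delta^j+e_M,\tag{8}$$

where $e_M=CM2^M\min\{L\alpha(q),\beta(q)\}$.

Let $y=\delta^{1/3}\le\mu/4$. We claim that

$$x_j\le y^j+2e_M/\mu\qquad(0\le j\le M).\tag{9}$$

This holds for $j=0$. Assume it holds below $j$, and take $A=\mu-R_0$ in (8). Then $EA=0$, and (3) gives

$$\mu x_j\le y^j\Big(\frac y{1-y^2}+y^2\Big)+e_M\Big(1+\frac{2\delta}{\mu(1-\delta)}\Big)\le\mu y^j+2e_M.$$

This proves (9).

Now take $A=R_0I_S$ with $S\in\mathcal F_{-\infty}^0$. Then $E[AB_k]=\mu\operatorname{cov}^0(I_S,B\circ T^{\tau_k})$. Inserting (9) into (8) with $j=M$ proves (7a).

For (7b), let $S$ be a measurable set of pairs of paths. Take $A=R_0$ and $B=I_S(\xi^-,\cdot)$, with $\xi^-$ as the parameter. The supremum of $|E[AB_k]|$ over $S$ is $\mu\bar\beta(k)$. The derivation of (8) remains valid with $|EA|$ replaced by $1$ and $e_M$ by $CM2^M\beta(q)$. Inserting (9) gives (7b). □

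The factor $L$ in (7a) is too costly for polynomial rates. We remove it by averaging over the position of the origin.

**Proposition 2.3** *Under H0, $D(k)\to0$. Moreover, for $M\ge1$ and $K\ge ML$,*

$$\bar\alpha(4K)\le C\big(2^MD(K)\,\bar\alpha(K)+M2^M\alpha(q)+\delta^M\big).\tag{10}$$

*Proof* Taking $M=1$ and $A=\mu-R_0$ in (5) gives $\mu D(L+1)\le\alpha(q)+\delta$. Let $\ell\to\infty$ and then $q\to\infty$. By (4), $D(k)\to0$.

For $S\in\mathcal F_{-\infty}^0$, put $A_i=I_S\circ T^{\tau_{-i}}-P^0(S)$. Lemma 1.2 shows that

$$\mu\operatorname{cov}^0(I_S,B\circ T^{\tau_{4K}})=\frac1K\sum_{i=K}^{2K-1}E[R_0A_iB_{4K-i}].$$

Each $A_i$ is $\mathcal F_{-\infty}^0$-measurable, so (5) applies to every summand. The average of the $r$-th terms is

$$\sum_jE\big[v_r(j)\,B_{4K-m-j}\circ T^{rL+q}\big],\qquad v_r(j)=\frac{R_0}K\sum_{i=K}^{2K-1}A_i\,\nu_r(j-i).$$

Here $K\le j<2K+rL$. There are at most $2K$ such indices, and each satisfies $4K-m-j\ge K$. Also $|v_r(j)|\le2^r/K$. Hence factorizing all these expectations costs at most $2^{r+2}\alpha(q)$ in total.

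The factorized sum equals

$$\frac\mu K\sum_{i=K}^{2K-1}E^0[A_iF_{r,i}],\qquad F_{r,i}=\sum_n\nu_r(n)\,EB_{4K-m-i-n}.$$

The variable $F_{r,i}$ is $\mathcal F_1^\infty$-measurable and bounded by $2^rD(K)$. Therefore

$$|E^0[A_iF_{r,i}]|=|\operatorname{cov}^0(I_S,F_{r,i}\circ T^{\tau_i})|\le2^{r+1}D(K)\,\bar\alpha(K).$$

Summing over $r<M$ and bounding the remainder in (5) by (4) proves (10). □

## 3 Proof of main theorem

### 3.1 Proof of (i) and (ii)

In case (i), $\Psi(n)\lesssim\sqrt n$. Take $\ell=C_0q$, where the integer $C_0$ is so large that (4) gives $\delta\le(\mu/4)^3$ for every $q$. For large $k$, choose

$$q=\lceil k^{1/(1+b)}\rceil,\qquad M=\lfloor c_0k^{b/(1+b)}\rfloor.$$

If $c_0$ is small enough, then $ML<k$ and $2^M\le\exp(cq^b/2)$. By (7a),

$$\bar\alpha(k)\lesssim4^{-M}+k\exp(-cq^b/2).$$

This is (2a). The statement for $\beta$ follows in the same way from (7b).

In case (ii), $\theta^*$ is continuous in $\theta$, so we may decrease $\theta$ slightly and assume $\theta\ne1$. Put $\kappa=\min\{2,1+\theta\}$. Then $\theta^*=\kappa\theta/2$ and $\Psi(n)\lesssim n^{1/\kappa}$.

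Fix $0<\epsilon<\theta^*$, and let $a=\min\{\epsilon/(\kappa\theta),\,1-1/\kappa\}$. Fix $M$ with $(M-1)a\ge3\theta$. For large $K$, take

$$\ell=\lfloor K/(3M)\rfloor,\qquad q=\lfloor K^{\kappa/2-\epsilon/\theta}\rfloor\le\ell.$$

Then $q^{-\theta}\lesssim K^{-\theta^*+\epsilon}$, and (4) gives $\delta\lesssim K^{-a}$. Now (7b) proves the statement for $\beta$.

For $\alpha$, Proposition 2.3 gives, for all large $K$,

$$\bar\alpha(4K)\le4^{-\theta-1}\bar\alpha(K)+CK^{-\theta^*+\epsilon}.$$

Hence $y_j=4^{j(\theta^*-\epsilon)}\bar\alpha(4^j)$ eventually satisfies $y_{j+1}\le y_j/4+C$, and so it is bounded. Monotonicity of $\bar\alpha$ gives (2b). □

### 3.2 Proof of (iii)

We link distant signs through a product over many blocks. The link disappears when one block is unobserved, but the total count retains information about it. Parity constraints on several scales are a known source of mixing counterexamples; see Bradley (1989).

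**Construction.** For $j\ge j_0$, put

$$\lambda_j=8^j,\qquad m_j=\lceil\lambda_j^b\rceil,\qquad \ell_j=\lambda_jm_j,\qquad p_j=\exp\big(-(2\lambda_j)^b\big).$$

Here $j_0\ge1$ is so large that

$$\sum_{j\ge j_0}(\ell_j+2)p_j\le\tfrac18.\tag{11}$$

Let $(\varepsilon_t)$ be independent fair signs. Independently, let $(\zeta_t)$ be i.i.d., with $P(\zeta_t=j)=P(\zeta_t=-j)=p_j$ for $j\ge j_0$, and $\zeta_t=0$ otherwise.

Call an interval $I=[s,t]$ *active of level $j$* if

$$t-s=\ell_j+1,\qquad \zeta_s=j,\qquad \zeta_t=-j,\qquad |\zeta_i|<j\ \text{ for } s<i<t.$$

Two distinct active intervals are either disjoint, or one lies in the interior of the other. An interior site of $I$ is *private* to $I$ if it belongs to no smaller active interval. Private sets of different intervals are disjoint, and the private set of $I$ depends only on $(\zeta_i)_{i\in I}$.

Split the interior of an active $I$ into $m_j$ consecutive blocks of length $\lambda_j$. Let $\chi_i$ be the sign of the sum of $\varepsilon_t$ over the private sites of block $i$, with $\operatorname{sign}0=0$. Put $F_I=\chi_1\cdots\chi_{m_j}$.

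Given $(\varepsilon,\zeta)$, choose signs $\eta_t$ as follows. The pair at the ends of an active interval $I=[s,t]$ has probabilities $(1+F_I\eta_s\eta_t)/4$. All other $\eta_t$ are fair. These pairs and single signs are conditionally independent. Finally, set

$$Z_t=(\varepsilon_t,\eta_t),\qquad \omega_t=\tfrac12+\tfrac14\varepsilon_t.$$

**Mixing of the population.** Fix $k$. Call $\{1,\dots,k-1\}$ the gap, and call an active interval $[s,t]$ *spanning* if $s\le0$ and $t\ge k$. By (11), almost surely there are finitely many spanning intervals.

Let $P'$ be the law obtained by replacing $F_I$ with $0$ for every spanning $I$. This changes neither the law of $(Z_t)_{t\le0}$ nor that of $(Z_t)_{t\ge k}$. Under $P'$, these two paths are conditionally independent given $(\varepsilon,\zeta)$, and each conditional law depends only on its own side. Hence they are independent.

Condition on $\zeta$ and on the $\varepsilon_t$ outside the gap. Suppose that every spanning interval has $2\lambda_j\le k$. Then each has a complete block in the gap, so its $F_I$ has conditional mean zero. These variables $F_I$ are conditionally independent, because private sets are disjoint. The law of the $\eta_t$ outside the gap depends on the signs in the gap only through these $F_I$, and it is multilinear in them. Its conditional average is therefore the same under $P$ and $P'$.

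It follows that $\beta(k)$ is at most the probability of a spanning interval with $2\lambda_j>k$. By (11),

$$\beta(k)\le\sum_{j:\,2\lambda_j>k}(\ell_j+2)p_j^2\le\exp(-k^b).$$

**Dependence in the biased sequence.** The pairs $(\varepsilon_t,R_t)$ are i.i.d. and independent of $\zeta$, and each $R_t$ is Bernoulli$(1/2)$. Let $A_j$ be the event that $I_j=[0,\ell_j+1]$ is active, and define

$$\gamma_j(n)=E\big[F_{I_j};\ A_j,\ N_{\ell_j}=n\big].$$

We have $E^0\eta_0=0$ and $E^0[\eta_0\eta_{\tau_{n+1}}]=\frac12\sum_j\gamma_j(n)$. By Lemma 1.1,

$$\alpha^*(n+1)\ge\tfrac18\Big|\sum_j\gamma_j(n)\Big|.\tag{12}$$

Fix $j$ and drop the index from $\lambda_j,m_j,\ell_j,p_j$. Give a site $t$ the cost $\ell_i+2$ if $\zeta_t=i>0$, and the cost zero otherwise. Call a block of $I_j$ *good* if $|\zeta_t|<j$ throughout it and its total cost is at most $\lambda/4$. By (11), the first condition fails with probability at most $1/4$. By Markov's inequality, the second fails with probability at most $1/2$.

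Thus, with probability at least $p^24^{-m}$, all blocks are good and $A_j$ occurs. On this event, a smaller active interval inside $I_j$ meets only its starting block and possibly the next one. Every block therefore has at least $\lambda/2$ private sites.

Let $S_i$ be the sum of $R_t-\frac12$ over block $i$. Given $\zeta$, on $A_j$, the pairs $(\chi_i,S_i)$ are independent and each $\chi_i$ is centered. Expand $(N_\ell-\ell/2)^m=(S_1+\dots+S_m)^m$. A monomial that omits some block is orthogonal to $F_{I_j}$, so

$$E\big[F_{I_j}(N_\ell-\ell/2)^m\mid\zeta\big]=m!\prod_{i=1}^mE[\chi_iS_i\mid\zeta].$$

If block $i$ has $a$ private sites, its factor equals $\frac14E|\varepsilon_1+\dots+\varepsilon_a|\ge\frac14\sqrt{a/3}$. This is always nonnegative, and it is at least $\sqrt\lambda/10$ when $a\ge\lambda/2$. Using $m!\ge(m/e)^m$, we get

$$\sum_n\gamma_j(n)(n-\ell/2)^m\ge p^2\Big(\frac{m\sqrt\lambda}{40e}\Big)^m.$$

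On the other hand, $|\gamma_j(n)|\le P(N_\ell=n)$. Khintchine's inequality gives $E(N_\ell-\ell/2)^{2m}\le(m\ell)^m=(m\sqrt\lambda)^{2m}$. By the Cauchy–Schwarz inequality,

$$\sum_n|\gamma_j(n)|\ge p^4(40e)^{-2m}\ge\exp(-C\lambda_j^b).$$

Hoeffding's inequality gives $P(N_\ell<\ell/4)\le e^{-\ell/8}$, and $\ell_j\ge\lambda_j^{1+b}$. So for large $j$ there is $n_j\in[\ell_j/4,\ell_j]$ with $|\gamma_j(n_j)|\ge\exp(-C\lambda_j^b)$.

Since $\ell_{i+1}\ge8\ell_i$, the other levels are negligible at $n_j$. Indeed, $\gamma_i(n_j)=0$ for $i<j$, and $|\gamma_i(n_j)|\le e^{-\ell_i/8}$ for $i>j$. Now (12) gives, for large $j$,

$$\alpha^*(n_j+1)\ge\exp\big(-C\ell_j^{b/(1+b)}\big).$$

The ratios $\ell_{j+1}/\ell_j$ are bounded and $\alpha^*$ is nonincreasing. This proves (2c). □

This population is pairwise independent, because $F_I$ is centered given $\zeta$ and the two signs $\varepsilon$ at the ends of $I$. To place it in model (1), let $U_t$ be uniform on $[0,1]^d$ and put $V_t=2\varepsilon_t+\eta_t+e_t$, with $e_t$ uniform on $(0,1)$. All $U_t$ and $e_t$ are independent of each other and of the construction. The weight is $\omega(x,y)=\frac14+\frac12I_{\{y>0\}}$. This justifies Remark 1.

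### 3.3 Proof of (iv)

Again let $\kappa=\min\{2,1+\theta\}$ and $\omega_t=\frac12+\frac14\varepsilon_t$. We first choose signs whose sums fluctuate on the scale $k^{1/\kappa}$.

**Lemma 3.1** *There is a stationary sequence of fair signs $(\varepsilon_t)$ with $\beta_\varepsilon(k)\lesssim k^{-\theta}$ such that, for $|u|\le1$,*

$$E\Big|E\Big[\exp\Big(\mathrm iu\sum_{0<t<k}\omega_t\Big)\,\Big|\,(\varepsilon_t)_{t\notin(0,k)}\Big]\Big|\lesssim\exp(-ck|u|^\kappa)+k^{-\theta}.\tag{13}$$

*Proof* For $\theta\ge1$, take independent signs. The left side is then $|\cos(u/4)|^{k-1}$.

For $\theta<1$, consider the Markov chain on $(0,1]$ that stays at $x$ with probability $1-x$, and otherwise renews from the density $(1+\theta)x^\theta$. Its stationary density is $\theta x^{\theta-1}$, and the stationary chain has $\beta$-coefficients $O(k^{-\theta})$ (Doukhan et al. 1994). Draw a new fair sign at each renewal and keep it until the next one.

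The probability of no renewal in $k$ steps is

$$\int_0^1(1-x)^k\theta x^{\theta-1}\,dx\lesssim k^{-\theta}.$$

Attaching the signs increases the $\beta$-coefficient of the chain by at most this probability. Hence $\beta_\varepsilon(k)\lesssim k^{-\theta}$.

After the first positive renewal time, the holding times $\Lambda_i$ are i.i.d. with $P(\Lambda_1=a)\sim a^{-2-\theta}$. Put $n=\lfloor k/(4E\Lambda_1)\rfloor$. Truncation at $k$ and Chebyshev's inequality give

$$P(\Lambda_1+\dots+\Lambda_n>k/2)\le nP(\Lambda_1>k)+16nk^{-2}E[\Lambda_1^2;\Lambda_1\le k]\lesssim k^{-\theta}.$$

So the first $n$ holding intervals lie inside $(0,k)$, except with probability $O(k^{-\theta})$. Condition further on the renewal times and on all other signs, and integrate out these $n$ signs. This bounds the left side of (13) by

$$\big(E|\cos(u\Lambda_1/4)|\big)^n+Ck^{-\theta}.$$

Finally, $E|\cos(u\Lambda_1/4)|\le1-cP(4\le|u|\Lambda_1\le8)\le1-c|u|^{1+\theta}$. □

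**Construction.** For $j\ge1$, put

$$p_j=16^{-j},\qquad u_j=2^{-22}\sqrt{p_j},\qquad a_j=p_j^{\theta^*}\sim u_j^{\kappa\theta}.$$

Let $(\zeta_t)$ be i.i.d. and independent of $\varepsilon$, with $P(\zeta_t=j)=p_j$ and $\zeta_t=0$ otherwise. Call $s<t$ a *link of level $j$* if $s$ and $t$ are consecutive sites at which $\zeta=j$.

Attach two angles $\phi_t,\phi'_t$ to each site. Given $(\varepsilon,\zeta)$, the pair $(\phi_s,\phi'_t)$ belonging to a link of level $j$ has density

$$1+a_j\cos\Big(\phi'_t-\phi_s-u_j\sum_{s<i<t}\omega_i\Big)\tag{14}$$

with respect to the uniform law on the torus. The remaining angles are uniform. These pairs and single angles are conditionally independent. Set $Z_t=(\varepsilon_t,\zeta_t,\phi_t,\phi'_t)$.

**Mixing of the population.** Fix $k$. Each level has at most one link with $s\le0$ and $t\ge k$. Let $A_j$ be the event that level $j$ has such a link, and let $\Theta_j$ be the argument of its cosine in (14).

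Define $P'$ by replacing (14) with $1$ for these links. As before, the laws of the two sides are unchanged. Under $P'$, the two sides are independent randomizations of the corresponding sides of $(\varepsilon,\zeta)$. Their $\beta$-coefficient is therefore at most $\beta_\varepsilon(k)$.

Let $\mathcal O$ be generated by $\zeta$ and $(Z_t)_{t\notin(0,k)}$. Since $dP/dP'=\prod_j(1+a_jI_{A_j}\cos\Theta_j)$,

$$\beta(k)\le\beta_\varepsilon(k)+E'\Big|E'\Big[\prod_j(1+a_jI_{A_j}\cos\Theta_j)-1\,\Big|\,\mathcal O\Big]\Big|.$$

Expand this Riesz product into the exponentials $\exp(\mathrm i\sum_i\sigma_i\Theta_i)$, where $\sigma\ne0$ is a finitely supported sequence in $\{-1,0,1\}$. The series converges absolutely because $\sum a_j<\infty$.

Suppose that $j$ is the first nonzero index of $\sigma$. Then $u=\sum_i\sigma_iu_i$ satisfies $\frac23u_j\le|u|\le1$. The corresponding exponential is $\exp(-\mathrm iu\sum_{0<t<k}\omega_t)$ times an $\mathcal O$-measurable factor of modulus one. The coefficients with first index $j$ have total size at most $a_j\prod_{i>j}(1+a_i)\lesssim a_j$.

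Under $P'$, the signs in the gap have the same conditional law given $\mathcal O$ as given $(\varepsilon_t)_{t\notin(0,k)}$. Thus (13) applies. Since $(u_j)$ is geometric,

$$\beta(k)\lesssim k^{-\theta}+\sum_ju_j^{\kappa\theta}\exp(-cku_j^\kappa)\lesssim k^{-\theta}.$$

**Dependence in the biased sequence.** Take $k=16^j$. Among the indices $n$ with $\zeta_{\tau_n}=j$, let $n_-$ be the largest with $n\le0$, and let $n_+$ be the smallest with $n\ge k$. Define

$$A=\exp\big(-\mathrm i(\phi_{\tau_{n_-}}-u_jn_-)\big),\qquad B=\exp\big(\mathrm i(\phi'_{\tau_{n_+}}-u_jn_+)\big).$$

These are functions of $(W_n)_{n\le0}$ and $(W_n)_{n\ge k}$ respectively, and $E^0A=0$. Applying Lemma 1.1 to real and imaginary parts gives $|E^0[AB]|\le16\alpha^*(k)$.

Let $s\le0<t$ be the link of level $j$ around the origin. The sites $\tau_{n_-},\tau_{n_+}$ form a link exactly on the event

$$G=\{R_s=R_t=1,\ N_t\ge k\}.$$

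On $G$ we have $n_+-n_-=1+\sum_{s<i<t}R_i$. Integrating out the angles by (14) gives

$$|E^0[AB]|=\frac{a_j}2\big|E^0[I_Ge^{-\mathrm iu_jS}]\big|,\qquad S=\sum_{s<i<t}(R_i-\omega_i).\tag{15}$$

Under $P^0$, the sequence $\zeta$ keeps its law, so $P^0(t>8k)=(1-1/k)^{8k}\ge4^{-8}$. Given $(\varepsilon,\zeta)$ with $t>8k$, the events $R_s=1$, $R_t=1$ and $N_{8k}\ge k$ are independent. The first two have probability at least $1/4$. The third has probability at least $1/2$, by comparison with a Binomial$(8k,1/4)$ variable. Hence $P^0(G)\ge2^{-21}$.

Moreover, $E^0S^2\le2ES^2\le E(t-s)/2\le1/p_j$. This gives $E^0|u_jS|\le2^{-22}$. The expectation on the right of (15) therefore has modulus at least $2^{-22}$, and

$$\alpha^*(16^j)\gtrsim a_j=(16^j)^{-\theta^*}.$$

Monotonicity gives (2d) and completes the proof of the Main Theorem. □

## 4 Application to wavelet regression

Let $Z_t=(U_t,V_t)$ take values in $[0,1]^d\times\mathbb R$, and suppose that we observe $W_i=(X_i,Y_i)$ for $1\le i\le n$. In addition to H0, assume the following.

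**H1.** The density $h$ of $U_0$ is known and has a positive lower bound on $[0,1]^d$.

**H2.** The function $\rho$ is bounded, and $\omega\ge\omega_{\min}>0$.

**H3.** The population satisfies $\alpha(k)\lesssim\exp(-ck^b)$ for some $b,c>0$.

**H4.** The pairs $(U_0,U_t)$, $t\ge1$, have uniformly bounded densities.

Take a tensor product Daubechies basis of regularity greater than $s$. For a scaling function or wavelet $\psi$, estimate $c_\psi=\int r\psi$ as in Kou and Liu (2018):

$$\hat c_\psi=\frac{\hat\mu}n\sum_{i=1}^n\frac{\rho(Y_i)\psi(X_i)}{\omega(W_i)h(X_i)},\qquad \hat\mu^{-1}=\frac1n\sum_{i=1}^n\frac1{\omega(W_i)}.$$

Put $s'=s-d(1/\tilde p-1/p)_+$. The estimator $\hat r^{lin}$ uses the scaling functions of level $j_0$, where $2^{j_0}\sim n^{1/(2s'+d)}$. The estimator $\hat r^{non}$ uses the scaling functions of level $0$, together with those wavelets of levels $0\le j\le j_1$ for which $|\hat c_\psi|\ge Kt_n$. Here $t_n=\sqrt{\ln n/n}$ and $2^{j_1d}\sim ne^{-\sqrt{\ln n}}$.

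**Theorem 4.1** *Assume H0–H4 and let $1\le p<\infty$. Let $r$, extended by zero, lie in a ball of $B^s_{\tilde p,q}(\mathbb R^d)$, where $s>0$, $\tilde p,q\ge1$, and either $\tilde p\ge p$ or $s>d/\tilde p$. For a sufficiently large constant $K$,*

$$E^0\|\hat r^{lin}-r\|_p^p\lesssim n^{-\frac{s'p}{2s'+d}},\qquad E^0\|\hat r^{non}-r\|_p^p\lesssim(\ln n)^{3p/2}n^{-\vartheta p},$$

*where*

$$\vartheta=\begin{cases}\dfrac s{2s+d},&\tilde p>\dfrac{pd}{2s+d},\\[2mm] \dfrac{s-d/\tilde p+d/p}{2(s-d/\tilde p)+d},&\tilde p\le\dfrac{pd}{2s+d}.\end{cases}$$

These are the exponents for independent data. The extra term $dI_{\{p>2\}}$ in the denominators of Kou and Liu (2018) does not appear. Once (2a) and a variance bound are available, the argument is the classical one of Donoho et al. (1996).

*Proof* Let $\psi$ have level $j\le j_1$, put $J=2^{jd}$, and let $y_i$ be the $i$-th summand in $\hat c_\psi$. By H1 and H2,

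$$|y_i|\lesssim\sqrt J,\qquad E^0y_0^2\lesssim1,\qquad E^0|y_0|\lesssim J^{-1/2}.$$

Given the population, $N_t$ stochastically dominates a Binomial$(t,\omega_{\min})$ variable. Therefore H4 gives

$$\sum_{i=1}^JE^0|y_0y_i|\lesssim\sum_{t\ge1}E\big[|\psi(U_0)\psi(U_t)|;\,N_{t-1}<J\big]\lesssim\frac1J\sum_{t\ge0}P\big(\mathrm{Bin}(t,\omega_{\min})<J\big)=\frac1{\omega_{\min}}.$$

For $i>J$, we have $|\operatorname{cov}^0(y_0,y_i)|\lesssim i\alpha^*(i)$, which is summable by (2a). Hence $\operatorname{var}^0(y_1+\dots+y_a)\lesssim a$ for all $a$. The same bound holds for the bounded variables $1/\omega(W_i)$.

We use Liebscher's inequality in the form of Kou and Liu (2018, Lemma 2.4). Suppose that a centered stationary sequence is bounded by $\Gamma$ and has coefficients at most $\alpha^*$. Suppose also that its sums of at most $2a\le n$ terms have variance at most $\Sigma_a$. Then its partial sum $S_n$ satisfies

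$$P(|S_n|\ge z)\le4\exp\Big(-\frac{z^2}{16(n\Sigma_a/a+z\Gamma a/3)}\Big)+\frac{32\Gamma n}z\,\alpha^*(a).$$

Take $a=\lceil(\ln n)^{2(1+b)/b}\rceil$, so that $\alpha^*(a)\lesssim e^{-c\ln^2n}$. Note that

$$\hat c_\psi-c_\psi=\hat\mu\Big(\frac1n\sum_iy_i-\frac{c_\psi}\mu\Big)+c_\psi\hat\mu\Big(\frac1\mu-\frac1{\hat\mu}\Big).$$

Both brackets are centered averages, and $\hat\mu$ and $c_\psi$ are bounded. Since $a\sqrt{J/n}\le(\ln n)^{-1/2}$ for large $n$, we obtain, for $x\ge1$,

$$P^0\big(\sqrt n\,|\hat c_\psi-c_\psi|\ge x\big)\lesssim\exp\big(-c\min\{x^2,x\sqrt{\ln n}\}\big)+e^{-c\ln^2n}.\tag{16}$$

As $|\hat c_\psi|\lesssim\sqrt n$, integration gives $E^0|\hat c_\psi-c_\psi|^p\lesssim n^{-p/2}$.

We recall two wavelet inequalities (Härdle et al. 1998), in which the sums run over level $j$:

$$\Big\|\sum b_\psi\psi\Big\|_p^p\lesssim2^{jd(p/2-1)}\sum|b_\psi|^p,\qquad \Big(\sum|c_\psi|^{\tilde p}\Big)^{1/\tilde p}\lesssim2^{-j(s+d/2-d/\tilde p)}.$$

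The first holds for both scaling functions and wavelets, and the second for wavelets. Only $O(2^{jd})$ functions of level $j$ meet $[0,1]^d$, so by Hölder's inequality we may assume $\tilde p\le p$. The linear risk is then at most $C\big((2^{j_0d}/n)^{p/2}+2^{-j_0s'p}\big)$, which proves the first claim.

By (16), all coefficient errors up to level $j_1$ are at most $Kt_n/2$, except on an event of probability $O(n^{-2p})$ when $K$ is large. The loss is always $O(n^p)$, so this event is negligible. Outside it,

$$\|\hat r^{non}-r\|_p\lesssim t_n+2^{-j_1s'}+\sum_{j\le j_1}Q_j^{1/p},\qquad Q_j=2^{jd(p/2-1)}\sum\min\{|c_\psi|,t_n\}^p.$$

With $\varsigma=s\tilde p-d(p-\tilde p)/2$, the coefficient bound gives

$$Q_j\lesssim\min\big\{2^{jdp/2}t_n^p,\ \ t_n^{p-\tilde p}2^{-j\varsigma},\ \ 2^{-js'p}\big\}.$$

If $\varsigma>0$, use the first bound for $2^j\le t_n^{-2/(2s+d)}$ and the second otherwise. If $\varsigma\le0$, use the second for $2^j\le t_n^{-1/(s+d/2-d/\tilde p)}$ and the third otherwise. In both cases, $Q_j\lesssim t_n^{2\vartheta p}$. Since $\vartheta<\min\{1/2,s'/d\}$ and $j_1\lesssim\ln n$, the second claim follows. □
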